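# A super-exponential dimension effect for needlet thresholding on the hyper-sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the risk of needlet hard thresholding depends on the dimension, in regression on $\mathbb S^d$ with uniform design. The loss is the $\mathbb L^p$-norm for the uniform probability measure, and the regression function ranges over the unit ball of $B^s_{\infty,\infty}$ defined by best polynomial approximation. We consider the constant in front of the rate $(\log n/n)^{s/(2s+d)}$, as $n\to\infty$ with $d$ fixed. Let $2<p\le\infty$, $\gamma=1/2-1/p$ and $d\ge10/\gamma$. For Monnier's stochastic thresholding estimator, with a threshold constant no smaller than the noise level, this constant is at least $c^d(\log d)^{\gamma d}$, whatever the window and the positive cubature. A suitable window attains this bound up to a factor $C^d$. For the customary bump-function window, the constant is at least $c^dd^{\gamma d}$. Replacing the tight frame by a suitable pair of dual frames reduces it to at most $C^d$. The same results hold for deterministic thresholding when the $\mathbb L^2$-norms of the needlets agree up to an exponential factor.

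**Keywords:** Non-parametric regression, needlets, hard thresholding, tight frames, high dimension, lower bounds.

**Mathematics Subject Classification:** 62G08, 62C20, 42C40.

## 1 Introduction

Needlets are localized tight frames on the sphere, due to Narcowich et al. (2006a,b). Baldi et al. (2009) used them to build nearly minimax thresholding estimators of a density. Monnier (2011) treated the regression model

$$Y_i=f(T_i)+\sigma V_i,\qquad T_i\sim\mathcal U(\mathbb S^d),\quad V_i\sim\mathcal N(0,1),\qquad i=1,\dots,n,\tag{1}$$

in which all the $T_i$ and $V_i$ are independent. He studied an estimator $f^{\circledast}$ with stochastic thresholds and an estimator $f^{\bigstar}$ with deterministic ones. Related procedures appear in Gautier and Le Pennec (2011), Durastanti (2016) and Durastanti and Shevchenko (2026).

These works concern rates in $n$. Monnier also considers the role of $d$, and reports that the constants in his upper bounds improve as $d$ grows. Those constants refer to the surface measure and to a Besov norm built from the needlets themselves, and the scale of both changes with $d$. We ask how small the constant can be made once the loss and the smoothness class are fixed independently of the needlets.

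Let $\gamma=1/2-1/p>0$. We optimize over the window, the cubature and all threshold constants above the noise level. On a ball of $B^s_{\infty,\infty}$, the best asymptotic constant in the $\mathbb L^p$-risk of $f^\circledast$ turns out to be

$$\exp\{\gamma\, d\log\log d+O(d)\},\qquad d\to\infty .$$

This growth comes from the method. For $s<1$, a regressogram tuned to $s$ has a constant bounded in $d$. For every $s$, thresholding in a suitable pair of dual frames has a constant that is at most exponential. We know of no earlier lower bound on the dependence of the needlet thresholding risk on $d$.

The lower bound has two ingredients.

* A tight frame needs a window with $b^2(r)+b^2(2r)=1$. For real $b$, this identity forces a fraction at least $c^d$ of the energy of a level-$j$ needlet to lie beyond distance $c\,2^{-j}d\log d$ from its center. In high dimension, this small fraction makes the $\mathbb L^1$-norm very large.
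* Thresholding can be made to excite this tail. We add a small skewed perturbation to a Gaussian spherical harmonic. On average, thresholding then produces the cube of the perturbation, which can be correlated with any prescribed polynomial of comparable degree.

The closest work on the analytic side is that of Dziubański and Hernández (1998) and Ivanov et al. (2010), who study the attainable decay of band-limited wavelets and needlets in a fixed dimension. Our window is a finite-order version of theirs. The logarithm in our lower bound is akin to the one in Bang's quantitative Denjoy–Carleman theorem (see Nazarov et al. (2004)). Smoothing a discontinuous rule by an added random signal is the classical device of dithering (Schuchman (1964)). Our upper bound uses finite propagation speed as in Cheeger et al. (1982).

Section 2 collects the facts on needlets that we use. Sections 3 and 4 describe the setting and the estimators, and Section 5 states the results. Section 6 derives them from three propositions, which are proved in Sections 7–9.

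Throughout, $d\ge4$, and $s>0$, $\sigma>0$ and $A>1$ are fixed. The letters $c,C$ denote positive constants depending at most on $s,\sigma,A$. **We write $X\lesssim Y$ for $X\le C^dY$**, so fixed powers of $d$ are absorbed. In the proofs, $o(\cdot)$, $O(\cdot)$ and "for large $n$" (or $j$) are understood with the dimension and the estimator's parameters fixed.

## 2 Needlets and their properties

### 2.1 Spherical harmonics

All norms, inner products and convolutions on $\mathbb S^d$ refer to the uniform probability measure $\mu$. We write $\omega_d$ for the area of $\mathbb S^d$, and $\mathcal C(x,r)$ for the open cap of center $x$ and radius $r$.

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, and $\mathscr P_k=\bigoplus_{l\le k}\mathcal H_l$. Their dimensions are $a_l\sim2l^{d-1}/(d-1)!$ and $D_k\sim2k^d/d!$. The *spectrum* of a function is the set of degrees that occur in its expansion.

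The projector on $\mathcal H_l$ has kernel $P_l=a_lL_l$, where $L_l(1)=1$. The projector on $\mathscr P_k$ has kernel $K_k=\sum_{l\le k}P_l$, and

$$K_k(1)=\|K_k\|_\infty=\|K_k\|_2^2=D_k .$$

Hence $\|P\|_\infty^2\le D_k\|P\|_2^2$ on $\mathscr P_k$.

We always write $N=2^j$. The de la Vallée Poussin kernel $\mathcal V=K_{3N}K_N/D_N$ has degree $4N$. For large $j$, the reproducing property of $K_{3N}$ and the Cauchy–Schwarz inequality give

$$\mathcal V*P=P\quad(P\in\mathscr P_{2N}),\qquad\|\mathcal V\|_1\le2^d,\qquad\|\mathcal V\|_2^2\le D_{3N}.\tag{2}$$

### 2.2 Littlewood–Paley decomposition and needlets

Let $\varphi$ be a smooth non-increasing function on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. A *window* is a function $b=\sqrt{\varphi(\cdot/2)-\varphi}$. It may depend on $d$. It vanishes outside $(1/2,2)$ and satisfies

$$b(1)=1,\qquad b^2(r)+b^2(2r)=1\quad(1/2\le r\le1).\tag{3}$$

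By monotonicity, $b^2\ge1/2$ on at least one of the intervals $[1/\sqrt2,1]$ and $[1,\sqrt2]$. We call such an interval $I$. Put

$$\Psi_j=\sum_lb(l/N)P_l,\qquad r_j=\|\Psi_j\|_2 .$$

A *cubature* consists, for each $j$, of a finite set $\mathcal Z_j$ and weights $\lambda_\eta>0$ that integrate $\mathscr P_{4N}$ exactly against $\mu$. The needlets are $\psi_{j,\eta}(x)=\sqrt{\lambda_\eta}\,\Psi_j(\eta\cdot x)$. They form a tight frame:

$$\|u\|_2^2=\Big(\int u\,d\mu\Big)^2+\sum_{j\ge0}\sum_{\eta\in\mathcal Z_j}\lambda_\eta|\Psi_j*u(\eta)|^2.\tag{4}$$

As in Narcowich et al. (2006b), one may also give up tightness. A *dual pair* consists of smooth functions $b,\tilde b$ with values in $[0,1]$ and support in $[1/2,2]$, such that $\sum_{j\ge0}(b\tilde b)(r/2^j)=1$ for $r\ge1$. We define $\tilde\Psi_j$ from $\tilde b$ as above. For a window, we set $\tilde b=b$.

### 2.3 Scaling limit

Let $m$ be bounded, piecewise continuous and compactly supported on $[0,\infty)$. Put $M_N=\sum_lm(l/N)P_l$ and

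$$M_\infty(x)=(2\pi)^{-d}\int_{\mathbb R^d}m(|\xi|)e^{ix\cdot\xi}d\xi .$$

The Mehler–Heine formula and Riemann sums give

$$\frac{M_N(\cos(|x|/N))}{\omega_dN^d}\to M_\infty(x)\ \text{ locally uniformly},\qquad\frac{\|M_N\|_2^2}{\omega_dN^d}\to\int_{\mathbb R^d}M_\infty^2 .\tag{5}$$

For $m=b$, we denote the limit kernel by $\Psi_\infty$. We have $r_{j+1}/r_j\to2^{d/2}$. Since $b^2\ge1/2$ on $I$, we also have $r_j^2\gtrsim D_N\gtrsim(N/d)^d$ for large $j$.

For $m=\mathbb 1_{[0,1]}$, eq. (5) shows that

$$\lim_{\rho\to\infty}\lim_{k\to\infty}\frac1{D_k}\int_{\mathcal C(x,\rho/k)}K_k(x\cdot y)^2d\mu(y)=1.\tag{6}$$

## 3 Besov ball, setting and notations

Following Baldi et al. (2009, Section 3), we measure smoothness by polynomial approximation. The unit ball of $B^s_{\infty,\infty}$ is

$$\mathcal B^s=\Big\{f:\ \|f\|_\infty\le1,\quad\inf_{P\in\mathscr P_k}\|f-P\|_\infty\le k^{-s}\ \text{ for all }k\ge1\Big\}.$$

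This definition involves no window and no cubature. We set

$$t(n)=\sqrt{\frac{\log n}n},\qquad\varsigma=\frac s{2s+d},\qquad\gamma=\frac12-\frac1p,\qquad\frac1p+\frac1{p'}=1 .$$

The normalized risk of an estimator $\hat f$ in model (1) is

$$\mathcal R_{n,p}(\hat f)=\Big(\frac n{\log n}\Big)^{\varsigma}\sup_{f\in\mathcal B^s}\mathbb E_f\|\hat f-f\|_p .$$

## 4 Needlet estimation of $f$

Define

$$\hat P_0=\frac1n\sum_iY_i,\qquad\hat u_j(\eta)=\frac1n\sum_iY_i\Psi_j(T_i\cdot\eta),\qquad\hat r_j(\eta)^2=\frac1n\sum_i\Psi_j(T_i\cdot\eta)^2 .$$

The empirical needlet coefficient is $\sqrt{\lambda_\eta}\,\hat u_j(\eta)$. Let $H_\tau(y)=y\mathbb 1_{\{|y|\ge\tau\}}$, and let $J$ be the largest integer with $2^{Jd}\le n/(C_0\log n)$. Both estimators of Monnier (2011) have the form

$$f^\diamond(x)=\hat P_0+\sum_{j\le J}\sum_{\eta\in\mathcal Z_j}\lambda_\eta\,H_{\hat\tau_{j,\eta}}(\hat u_j(\eta))\,\tilde\Psi_j(\eta\cdot x),\tag{7}$$

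with $\tilde\Psi_j=\Psi_j$. The thresholds are

$$\hat\tau_{j,\eta}=\varpi\,\hat r_j(\eta)\,t(n)\ \text{ for }f^\circledast,\qquad\hat\tau_{j,\eta}=\frac{\kappa\,t(n)}{\sqrt{\lambda_\eta}}=\frac{\kappa\,r_jt(n)}{\|\psi_{j,\eta}\|_2}\ \text{ for }f^\bigstar .$$

The parameters $\varpi,\kappa,C_0$ may depend on $d$, but not on $n$. We use the following conditions.

* $(\mathfrak C^\circledast)$: $\varpi\ge\sigma$.
* $(\mathfrak C^\bigstar)$: there are $0<c_2\le C_2\le A^dc_2$, possibly depending on $d$, such that $c_2\le\|\psi_{j,\eta}\|_2\le C_2$ for all large $j$ and all $\eta$. Moreover $\kappa\ge\sigma C_2$.

In Monnier's normalization, the threshold constants are $\omega_d\varpi$ and $\sqrt{\omega_d}\,\kappa$, and his conditions imply our lower bounds on them. The requirement $C_2\le A^dc_2$ is additional. It can be met with the equal-weight cubatures of Bondarenko et al. (2013).

## 5 Risk constants for $\mathbb L^p$-norms

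The first theorem limits what any choice of tight needlet frame can achieve.

**Theorem 5.1.** *(Lower bound) Let $2<p\le\infty$ and $\gamma d\ge10$. Take any window, any cubature and any $C_0>0$, and assume $\mathfrak C^\diamond$.*

*a) We have*
$$\liminf_{n\to\infty}\mathcal R_{n,p}(f^\diamond)\ge c^d(\log d)^{\gamma d}.$$

*b) If moreover $b(1/2+r)\ge e^{-A/r}$ for $0<r\le1/2$, then*
$$\liminf_{n\to\infty}\mathcal R_{n,p}(f^\diamond)\ge c^dd^{\gamma d}.$$

Part b) covers the window of Baldi et al. (2009, Section 6), with an absolute $A$. Indeed, for that window $b^2(1/2+r)$ is proportional to $\int_{-1}^{4r-1}e^{-1/(1-x^2)}dx$.

The second theorem shows that part a) is sharp up to an exponential factor, and that it fails without tightness.

**Theorem 5.2.** *(Upper bound) There are absolute constants $C_0,C_1\ge1$ with the following property. Take $\varpi=4C_1(1+\sigma)$, or $\kappa=2C_1(1+\sigma)C_2$. Assume $\mathfrak C^\diamond$ and $\#\mathcal Z_j=O(2^{jd})$.*

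*a) There is a window, depending only on $d$, such that for all $2\le p\le\infty$,*
$$\limsup_{n\to\infty}\mathcal R_{n,p}(f^\diamond)\le C^d(\log d)^{\gamma d}.$$

*b) There is a dual pair, depending only on $d$, such that for all $2\le p\le\infty$,*
$$\limsup_{n\to\infty}\mathcal R_{n,p}(f^\diamond)\le C^d.$$

Theorem 5.2 has none of the additional powers of $\log n$ in Monnier (2011, Theorem 6.1). That such powers can be reduced was anticipated in Baldi et al. (2009, Remark 12). Our contribution is the dependence on $d$. We have not optimized $c$ and $C$, and the theorems make no numerical prediction in low dimension.

**Remark 5.1.** For $s<1$, the estimation problem itself requires no growth in $d$. Bernstein's inverse theorem on great circles gives $|f(x)-f(y)|\le C\operatorname{dist}(x,y)^s$ on $\mathcal B^s$. Take a maximal $h$-separated set with $h=8t(n)^{2/(2s+d)}$, and average the $Y_i$ over its Voronoi cells. For large $n$, each cell has diameter at most $2h$ and measure at least $(h/8)^d$. The bias is at most $Ch^s$, and the expected maximal noise is at most $C\sigma t(n)(h/8)^{-d/2}$. This classical regressogram therefore has $\limsup_n\mathcal R_{n,\infty}\le C$.

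## 6 Proof of the theorems

The theorems rest on three propositions. The first says that the kernel of a tight frame has a large $\mathbb L^1$-norm.

**Proposition 6.1.** *For every window there is $R\ge\max(1,c\log d)$ such that*
$$\int_{|x|\le Rd}|\Psi_\infty(x)|\,dx\gtrsim R^{d/2-2}.$$
*Under the assumption of Theorem 5.1 b), one can take $R\ge\max(1,cd)$.*

The second turns this into risk. Put $\varkappa=\varpi$ for $f^\circledast$ and $\varkappa=\kappa/c_2$ for $f^\bigstar$, so that $\varkappa\ge\sigma$.

**Proposition 6.2.** *Take any window, cubature and $C_0>0$, assume $\mathfrak C^\diamond$, and fix $0<\varepsilon\le1$. Let $j=j(n)$ be the largest integer such that*
$$\tau:=\varkappa\,r_jt(n)\le2^{-d}\varepsilon(4N)^{-s}.\tag{8}$$
*For all large $n$, every real $\Xi\in\mathscr P_{4N}$ satisfies*
$$\|\Xi\|_{p'}\sup_{f\in\mathcal B^s}\mathbb E_f\|f^\diamond-f\|_p\ge\tau\big\{c^d\varepsilon^3\|\Psi_j*\Xi\|_1-C^d\varepsilon^4\|\Xi\|_2\big\}.$$

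The third controls the error made at one level.

**Proposition 6.3.** *There are a window, for which we put $R=\log d$, and a dual pair, for which we put $R=1$, with the following property. Take any cubature, any large $j$ and $u\in\mathbb L^\infty$. Let $Q$ be either the constant $\|u\|_\infty$ or the function $\Psi_j*u$. If $|e_\eta|\le|Q(\eta)|$ on $\mathcal Z_j$, then*
$$\Big\|\sum_\eta\lambda_\eta e_\eta\tilde\Psi_j(\eta\,\cdot)\Big\|_p\lesssim R^{\gamma d}\|u\|_\infty,\qquad2\le p\le\infty .$$

### 6.1 The lower bound

Take $R$ from Proposition 6.1. Take $j$ from Proposition 6.2, for a value of $\varepsilon$ chosen below. Let $x_1,\dots,x_m$ be a maximal $2Rd/N$-separated set. The caps of radius $2Rd/N$ around these points cover the sphere, so $m\gtrsim(N/Rd)^d\gtrsim D_NR^{-d}$.

With independent uniform signs $\zeta_k$, put

$$\Xi(x)=\frac1m\sum_k\zeta_k\mathcal V(x_k\cdot x).$$

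By (2), $\|\Xi\|_1\le2^d$ and $\mathbb E\|\Xi\|_2^2\le D_{3N}/m\lesssim R^d$. Since $\|\Xi\|_{p'}\le\|\Xi\|_1^{1-2/p}\|\Xi\|_2^{2/p}$, we get $\mathbb E\|\Xi\|_{p'}\lesssim R^{d/p}$.

Next, $\Psi_j*\Xi(x)=m^{-1}\sum_k\zeta_k\Psi_j(x_k\cdot x)$. By Jensen's inequality, its expected modulus is at least the modulus of any one term. Integrating over the disjoint caps $\mathcal C(x_k,Rd/N)$ and using (5), we obtain for large $n$

$$\mathbb E\|\Psi_j*\Xi\|_1\ge\int_{\mathcal C(x_1,Rd/N)}|\Psi_j(x_1\cdot x)|\,d\mu(x)\gtrsim R^{d/2-2}.$$

Averaging Proposition 6.2 over the signs gives

$$R^{d/p}\sup_f\mathbb E_f\|f^\diamond-f\|_p\ge\tau\varepsilon^3R^{d/2}\{c^dR^{-2}-C^d\varepsilon\},$$

where $c\le C$ do not depend on $\varepsilon$. Choose $\varepsilon=\frac12(c/C)^dR^{-2}$. Then the supremum is $\gtrsim\tau R^{\gamma d-8}$.

It remains to bound $\tau$ from below. The maximality of $j$ gives $\tau\gtrsim\varepsilon N^{-s}$, and $\varkappa\ge\sigma$ gives $\tau\gtrsim(N/d)^{d/2}t(n)$. The geometric mean of these bounds, with weights $1-2\varsigma$ and $2\varsigma$, eliminates $N$:

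$$\tau\gtrsim\varepsilon\,d^{-s}t(n)^{2\varsigma}\gtrsim R^{-2}t(n)^{2\varsigma}.$$

Therefore $\liminf_n\mathcal R_{n,p}(f^\diamond)\gtrsim R^{\gamma d-10}$. The exponent is non-negative, so the two lower bounds on $R$ give the two parts of Theorem 5.1. □

### 6.2 The upper bound

We use the window or the dual pair of Proposition 6.3. Put $\delta_j=C_1(1+\sigma)r_jt(n)$. Let $\Omega$ be the event that, for all $j\le J$ and $\eta\in\mathcal Z_j$,

$$r_j/2\le\hat r_j(\eta)\le2r_j,\qquad|\hat u_j(\eta)-\Psi_j*f(\eta)|\le\delta_j .$$

For large $n$ and $j\le J$, we have $\|\Psi_j\|_\infty^2\le D_{2^{J+1}}r_j^2\le5r_j^2/(C_0t(n)^2)$. Apply Bernstein's inequality to the variables $\Psi_j(T_i\cdot\eta)^2$ and $f(T_i)\Psi_j(T_i\cdot\eta)$. Apply the Gaussian tail bound to the noise, conditionally on the design. If $C_0$ and $C_1$ are large absolute constants, each requirement fails with probability $O(n^{-7})$.

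There are $O(n)$ nodes, so $\mathbb P(\Omega^c)=O(n^{-6})$ uniformly on $\mathcal B^s$. Also $\|f^\diamond\|_\infty\le O(n^2)\,n^{-1}\sum_i|Y_i|$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(1/n)$ to the risk.

By exactness of the cubature,

$$f^\diamond-f=\Big(\hat P_0-\int f\,d\mu\Big)+\sum_{j\ge0}\sum_\eta\lambda_\eta e_{j,\eta}\tilde\Psi_j(\eta\,\cdot),$$

where $e_{j,\eta}=\mathbb 1_{\{j\le J\}}H_{\hat\tau_{j,\eta}}(\hat u_j(\eta))-\Psi_j*f(\eta)$. The first term has expected modulus $O(n^{-1/2})$.

On $\Omega$, we have $|e_{j,\eta}|\le\hat\tau_{j,\eta}+\delta_j$ for $j\le J$. Any fixed set of initial levels thus contributes $O(t(n))=o(t(n)^{2\varsigma})$. At the other levels $j\le J$, we have $2\delta_j\le\hat\tau_{j,\eta}\lesssim\delta_j$. This has two consequences.

* First, $|e_{j,\eta}|\lesssim\delta_j\lesssim2^{jd/2}t(n)$.
* Second, a coefficient is kept only if $|\Psi_j*f(\eta)|\ge\delta_j$. Hence $|e_{j,\eta}|\le|\Psi_j*f(\eta)|$, which also holds for $j>J$.

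Moreover $\Psi_j*f=\Psi_j*(f-P)$ for some $P\in\mathscr P_{N/2}$ with $\|f-P\|_\infty\le(N/2)^{-s}$.

Apply Proposition 6.3 with the first bound when $2^j\le t(n)^{-2/(2s+d)}$, and with the second otherwise. Level $j$ contributes $\lesssim R^{\gamma d}2^{jd/2}t(n)$ in the first case and $\lesssim R^{\gamma d}2^{-js}$ in the second. Both geometric sums are $\lesssim R^{\gamma d}t(n)^{2\varsigma}$, which proves Theorem 5.2. □

## 7 Proof of Proposition 6.1

We write $D(x,r)$ for a disc in $\mathbb C$. We need a standard form of propagation of smallness.

**Lemma 7.1.** *There is an absolute $\alpha>0$ with the following property. Let $x\in\mathbb R$, and let $F$ be holomorphic with $|F|\le M$ on $D(x,2w)$. Suppose that the mean of $|F|$ over $E=[x-w,x]$, or over $E=[x,x+w]$, is at most $\delta M$. Then $|F|\le2\delta^\alpha M$ on $D(x,w)$.*

*Proof.* Cauchy's estimate gives $|F'|\le M/w$ on $E$, so $\sup_E|F|\le2\sqrt\delta\,M$. Apply the two-constants theorem in $D(x,2w)\setminus E$. By scaling, the harmonic measure of $E$ is bounded below on $D(x,w)$ by an absolute constant. □

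We may assume that $d$ exceeds any given constant. Indeed, for bounded $d$ the choice $R=1$ works, because $\Psi_\infty(x)\ge\Psi_\infty(0)/2\ge c$ for $|x|\le1/2$.

Put $\nu=d/2-1$ and consider the Hankel transform

$$b^\sharp(t)=\int_0^\infty b(r)J_\nu(tr)r^{\nu+1}dr,\qquad\text{so that}\quad\Psi_\infty(x)=(2\pi)^{-d/2}|x|^{-\nu}b^\sharp(|x|).$$

We have $|b^\sharp|\le2^d$, and Plancherel's formula gives $\int_0^\infty b^\sharp(t)^2t\,dt\le2^d$.

Let $R_0=(\log d)/8$ in general, and $R_0=d/(4A)$ under the assumption of Theorem 5.1 b). In both cases $8\le R_0\le d$. We claim that, for a large absolute constant $C_*$,

$$\int_{R_0d}^\infty b^\sharp(t)^2\,t\,dt\ge e^{-2C_*d}.\tag{9}$$

**Eq. (9) implies the proposition.** Since $\sum_{k\ge1}(2^kR_0)^{-1}<1$, there is $R=2^kR_0$ with

$$\int_{Rd/2}^{Rd}b^\sharp(t)^2\,t\,dt\ge e^{-2C_*d}/R .$$

Using $|b^\sharp|\le2^d$ and $\omega_{d-1}\gtrsim d^{-d/2}$, we obtain

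$$\int_{|x|\le Rd}|\Psi_\infty|=\frac{\omega_{d-1}}{(2\pi)^{d/2}}\int_0^{Rd}|b^\sharp(t)|\,t^{\nu+1}dt\gtrsim d^{-d/2}(Rd)^\nu R^{-1}\gtrsim R^{d/2-2}.$$

**An analytic approximation of $b$.** Suppose that (9) fails. Put $w=1/R_0$ and

$$g(z)=z^{-\nu}\int_0^{R_0d}b^\sharp(t)J_\nu(tz)\,t\,dt .$$

This function is holomorphic for $\operatorname{Re}z>0$ and real on the positive axis. By Plancherel's formula, $\int_0^\infty|g-b|^2r^{d-1}dr<e^{-2C_*d}$. Hence

$$\|g-b\|_{\mathbb L^2(1/4,\infty)}\le2^de^{-C_*d}.\tag{10}$$

Schläfli's formula (Watson (1944, §6.2)) states that, for $\operatorname{Re}z>0$,

$$J_\nu(z)=\frac1\pi\int_0^\pi\cos(\nu\theta-z\sin\theta)\,d\theta-\frac{\sin\nu\pi}\pi\int_0^\infty e^{-z\sinh\theta-\nu\theta}d\theta .$$

It gives $|J_\nu(z)|\le2e^{|\operatorname{Im}z|}$. By the Cauchy–Schwarz inequality,

$$|g(z)|\le C^d\qquad\text{for }\operatorname{Re}z\ge1/4,\quad|\operatorname{Im}z|\le4w,\tag{11}$$

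where $C$ is absolute and does not depend on $C_*$.

Let $Q(z)=g(z)^2+g(2z)^2-1$. By (3), (10) and (11), we have $\int_{1/2}^1|Q|\le C^de^{-C_*d}$. The same bound holds for the integrals of $|g|$ over $[1/4,1/2]$ and $[2,3]$, where $b$ vanishes.

Apply Lemma 7.1 to $g$ at $1/2$ and at $2$, and to $Q$ at each point of $[1/2,1]$. Let $S$ be the complex $w$-neighborhood of $[1/2,1]$. For $C_*$ large enough, we get

$$|g|\le e^{-d}\ \text{ on }D(1/2,w),\qquad|g(2)|\le e^{-d},\qquad|Q|\le e^{-d}\ \text{ on }S.\tag{12}$$

**The case $R_0=d/(4A)$.** By (10) and (12), the $\mathbb L^2$-norm of $b$ on $[1/2+w/2,\,1/2+w]$ is at most $2e^{-d}$. By assumption it is at least $\sqrt{w/2}\,e^{-2A/w}=\sqrt{w/2}\,e^{-d/2}$. This is a contradiction for large $d$.

**The case $R_0=(\log d)/8$.** Put $U(z)=g(2z)+ig(z)$. Then

$$U(z)\,\{g(2z)-ig(z)\}=1+Q(z).$$

By (11) and (12), $U$ has no zero in $S$, and $|\log|U||\le Cd$ there. On $D(1/2,w)$, eq. (12) gives the stronger bound $|\log|U||\le Ce^{-d}$.

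Let $F=U'/U$, whose modulus is that of the gradient of the harmonic function $\log|U|$. Interior gradient estimates give $|F|\le M:=Cd/w$ on the $w/2$-neighborhood of $[1/2,1]$. They also give $|F|\le Me^{-d}$ on $D(1/2,w/2)$.

Let $x\in[1/2,1]$ and suppose that $|F|\le\delta M$ on $D(x,w/8)$. The three-circles theorem, with radii $w/8,w/4,w/2$, gives $|F|\le\sqrt\delta\,M$ on $D(x,w/4)$. This disc contains $D(x+w/8,w/8)$. After at most $4R_0+1$ such steps,

$$\sup_{[1/2,1]}|F|\le M\exp(-d\,2^{-4R_0-1})\le Cd(\log d)\,e^{-\sqrt d/2}.$$

Thus $U(1)/U(1/2)\to1$ as $d\to\infty$, uniformly over the windows under consideration. However, (12) shows that $U(1/2)$ is within $Ce^{-d}$ of $\pm1$, while $|\operatorname{Re}U(1)|=|g(2)|\le e^{-d}$. This contradiction proves (9). □

## 8 Proof of Proposition 6.2

### 8.1 Two auxiliary lemmas

In this section, $g$ denotes a Haar-distributed rotation. Given a real $\Phi\in\mathscr P_{2N}$, define the seminorm

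$$\mathcal M(F)=\mathbb E\Big|\int\Phi\cdot(F\circ g)\,d\mu\Big|,\qquad\text{which satisfies}\quad\mathcal M(F)\le\|\Phi\|_1\|F\|_1 .$$

The first lemma says that $\Phi$ is detected by the cube of a function whose spectrum lies where the window is large.

**Lemma 8.1.** *For all large $j$ and every real $\Phi\in\mathscr P_{2N}$, there is a real $W$ with spectrum in $NI$ such that*
$$D_N\|W\|_2^2\lesssim1,\qquad D_N\,\mathcal M(W^3)\gtrsim\|\Phi\|_1 .$$

*Proof.* Fix $o\in\mathbb S^d$. Put $k=\lfloor N/10\rfloor$, $m=2N+3k$ and $Z(y)=K_k(o\cdot y)/D_k$. Then $Z(o)=1$, $|Z|\le1$ and $\|Z\|_2^2=1/D_k$.

For a unit vector $\xi\perp o$, let $e_\xi(y)=o\cdot y+i\,\xi\cdot y$. We have $|e_\xi|\le1$, and $e_\xi^l$ is a spherical harmonic of degree $l$. Its mean over $\xi$ is $L_l(o\cdot y)$, by Laplace's formula. For $P\in\mathscr P_{2N}$, the kernel $K_m$ reproduces $PZ^3$, so

$$P(o)=\sum_{l\le m}a_l\,\mathbb E_\xi\int PZ^3e_\xi^l\,d\mu .$$

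Take $P=\Phi\circ g^{-1}$ and average the modulus over $g$. We find $l\le m$ and $\xi$ such that

$$\mathcal M(Z^3e_\xi^l)\ge\|\Phi\|_1/D_m .$$

Let $q=\lfloor0.85N\rfloor$ if $I=[1/\sqrt2,1]$, and $q=\lfloor1.2N\rfloor$ otherwise. Since $l\le3q$, there are unit vectors $\xi_1,\xi_2,\xi_3\perp o$ with $q(\xi_1+\xi_2+\xi_3)=l\xi$. Put $F_i=Ze_{\xi_i}^q$. The spectrum of $F_i$ lies in $[q-k,q+k]\subset NI$.

For fixed $\rho$, we have $e_\xi(y)=\exp\{i\xi\cdot y+O(N^{-2})\}$ on $\mathcal C(o,\rho/k)$. Hence $e_{\xi_1}^qe_{\xi_2}^qe_{\xi_3}^q-e_\xi^l$ is $O(1/N)$ on this cap, and it is bounded by $2$ everywhere. Since $|Z|^3\le Z^2$, eq. (6) yields

$$\|F_1F_2F_3-Z^3e_\xi^l\|_1=o(1/D_k),$$

uniformly in $l$ and in the unit vectors. Therefore $\mathcal M(F_1F_2F_3)\ge\|\Phi\|_1/(2D_m)$ for large $j$, uniformly in $\Phi$.

Split each $F_i$ into real and imaginary parts. To each of the eight resulting products, apply the identity

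$$X_1X_2X_3=\frac1{24}\sum_{\zeta,\zeta'=\pm1}\zeta\zeta'(X_1+\zeta X_2+\zeta'X_3)^3 .$$

One of the functions $W=X_1\pm X_2\pm X_3$ then has $\mathcal M(W^3)\ge\frac34\mathcal M(F_1F_2F_3)$. It also has $\|W\|_2^2\le9/D_k$. Since $D_m\lesssim D_N\lesssim D_k$, the lemma follows. □

The second lemma superposes random copies of $W$, so that their third moments add up while the sum remains of moderate size.

**Lemma 8.2.** *For all large $j$ and every real $\Phi\in\mathscr P_{2N}$, there is a centered real random function $v$ with spectrum in $NI$ such that, for all $x$ and $i$,*
$$\mathbb E|v(x)|^{50}+\mathbb E|\Psi_i*v(x)|^{50}\lesssim1,\qquad\int\Phi\;\mathbb E\big[(\Psi_j*v)^3\big]\,d\mu\gtrsim\|\Phi\|_1 .$$

*Proof.* Since $b^2\ge1/2$ on $I$, we can write $W=\Psi_j*\tilde W$, where $\tilde W$ has the same spectrum as $W$ and $\|\tilde W\|_2\le\sqrt2\|W\|_2$.

Let $g_k$ be Haar rotations. Let $\zeta_k$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$, so that $\mathbb E\zeta_k=0$ and $\mathbb E\zeta_k^2=\mathbb E\zeta_k^3=2$. Take all these variables independent, and put

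$$v=\sum_{k=1}^{D_N}\zeta_k\,\operatorname{sign}\Big(\int\Phi\cdot(W\circ g_k)^3d\mu\Big)\;\tilde W\circ g_k .$$

At each point, the summands are independent and centered. They are bounded by $2D_{2N}^{1/2}\|\tilde W\|_2\lesssim1$, and their variances sum to at most $2D_N\|\tilde W\|_2^2\lesssim1$. Rosenthal's inequality gives the moment bound for $v$. The same argument applies to $\Psi_i*v$, because $\|\Psi_i*\tilde W\|_2\le\|\tilde W\|_2$.

Third moments of independent centered variables add. The integral in the statement therefore equals $2D_N\mathcal M(W^3)$, and Lemma 8.1 concludes. □

### 8.2 End of the proof

By (8), $N^{2s+d}$ is of order $n/\log n$. In particular $j\to\infty$, and $j+2\le J$ for large $n$.

Put $\tau_{i,\eta}=\varpi r_it(n)$ for $f^\circledast$, and $\tau_{i,\eta}=\hat\tau_{i,\eta}$ for $f^\bigstar$. In both cases,

$$A^{-d}\tau\le\tau_{j,\eta}\le\tau,\qquad\tau_{j\pm1,\eta}\gtrsim\tau .$$

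For $i\le j+1$, the ratio $\hat r_i(\eta)^2/r_i^2$ has mean $1$ and variance at most $D_{4N}/n\to0$. Hence $\hat\tau_{i,\eta}/\tau_{i,\eta}\to1$ in probability, uniformly in $\eta$. All the estimates below are uniform in $\Xi$.

**The random regression function.** Apply Lemma 8.2 to $\Phi=\Psi_j*\Xi$, and write $u=\Psi_j*v$. Let $G$ be an independent isotropic Gaussian element of $\mathcal H_N$ with $G(x)\sim\mathcal N(0,1)$. Since $b(1)=1$, we have $\Psi_j*G=G$, while $\Psi_i*G=0$ for $i\ne j$. Put

$$h=\tau(G+\varepsilon v),\qquad f=\mathcal V*\big(h\mathbb 1_{\{|h|\le\tau/\varepsilon\}}\big).$$

By (2) and (8), $f\in\mathscr P_{4N}$ and $\|f\|_\infty\le(4N)^{-s}$. Hence $f\in\mathcal B^s$. Since $\mathcal V*h=h$, the moment bound gives

$$\mathbb E\|f-h\|_2^2\le4^d\,\mathbb E\int h^2\mathbb 1_{\{|h|>\tau/\varepsilon\}}d\mu\lesssim\tau^2\varepsilon^{48}.\tag{13}$$

Let $g$ be a further independent Haar rotation, and write $f_g,h_g,\Xi_g$ for the compositions with $g$. We draw the data from (1) with regression function $f_g$. By Hölder's inequality, it suffices to bound $\mathbb E(f^\diamond-f_g,\Xi_g)$ from below. Since $\mathbb Eh=0$, eq. (13) gives

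$$|\mathbb E(f_g,\Xi_g)|=|\mathbb E(f-h,\Xi)|\lesssim\tau\varepsilon^4\|\Xi\|_2 .\tag{14}$$

**Removal of the noise and of the other levels.** Only the levels $i\le j+2$ contribute to $(f^\diamond,\Xi_g)$. Write

$$y_{i,\eta}=\Psi_i*h_g(\eta),\qquad\Delta_{i,\eta}=\hat u_i(\eta)-y_{i,\eta}.$$

Given $f_g$, the variable $\hat u_i(\eta)$ has mean $\Psi_i*f_g(\eta)$ and variance at most $(1+\sigma^2)r_i^2/n$. Also $\int h\,d\mu=0$ and $D_{8N}/n=O(\tau^2/\log n)$. By (4) and (13), for large $n$,

$$\mathbb E\hat P_0^2+\sum_{i\le j+2}\sum_\eta\lambda_\eta\mathbb E\Delta_{i,\eta}^2\le\mathbb E\|f-h\|_2^2+(1+\sigma^2)\frac{D_{8N}}n\lesssim\tau^2\varepsilon^{48}.\tag{15}$$

We claim that

$$\sum_{i\le j+2}\sum_\eta\lambda_\eta\,\mathbb E\big|H_{\hat\tau_{i,\eta}}(\hat u_i(\eta))-\mathbb 1_{\{i=j\}}H_{\tau_{i,\eta}}(y_{i,\eta})\big|^2\lesssim\tau^2\varepsilon^8 .\tag{16}$$

We distinguish three cases, dropping the indices of $y,\Delta,\hat\tau$. Recall that $\sum_\eta\lambda_\eta=1$ at each level.

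i) If $|i-j|\ge2$, then $y=0$ and $|H_{\hat\tau}(\Delta)|\le|\Delta|$. These levels are covered by (15).

ii) If $|i-j|=1$, then $y=\tau\varepsilon\,(\Psi_i*v)(g\eta)$, which is independent of $\hat\tau$. We have

$$|H_{\hat\tau}(y+\Delta)|\le2|\Delta|+|y|\mathbb 1_{\{2|y|\ge\hat\tau\}}.$$

The second moment of the last term is at most

$$(4/\tau_{i,\eta})^6\,\mathbb Ey^8+\mathbb Ey^2\;\mathbb P(\hat\tau<\tau_{i,\eta}/2)\lesssim\tau^2\varepsilon^8 .$$

iii) If $i=j$, then $y=\tau(G+\varepsilon u)(g\eta)$. We have

$$|H_{\hat\tau}(y+\Delta)-H_{\tau_{j,\eta}}(y)|\le|\Delta|+|y|\mathbb 1_{E_\eta},$$

where $E_\eta=\{||y|-\tau_{j,\eta}|\le|\Delta|+|\hat\tau-\tau_{j,\eta}|\}$. Because of $G$, the variable $y/\tau$ has a density bounded by $1$. Distinguish whether $|\Delta|$ or $|\hat\tau-\tau_{j,\eta}|$ exceeds $\tau\varepsilon^{16}$. This gives

$$\sum_\eta\lambda_\eta\mathbb P(E_\eta)\le8\varepsilon^{16}+\frac{\sum_\eta\lambda_\eta\mathbb E\Delta^2}{\tau^2\varepsilon^{32}}+o(1)\lesssim\varepsilon^{16}.$$

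Since $\mathbb Ey^4\lesssim\tau^4$, the Cauchy–Schwarz inequality gives $\sum_\eta\lambda_\eta\mathbb E[y^2\mathbb 1_{E_\eta}]\lesssim\tau^2\varepsilon^8$. This proves (16).

Now combine (14)–(16) with the Cauchy–Schwarz inequality and with (4) applied to $\Xi_g$. We obtain

$$\mathbb E(f^\diamond-f_g,\Xi_g)\ge\sum_{\eta\in\mathcal Z_j}\lambda_\eta\,\mathbb E\big[H_{\tau_{j,\eta}}(y_{j,\eta})\,\Phi(g\eta)\big]-C^d\tau\varepsilon^4\|\Xi\|_2 .\tag{17}$$

**The cubic term.** Fix $\eta$ and put $\theta=\tau_{j,\eta}/\tau\in[A^{-d},1]$. Let $\phi$ be the standard normal density, and define

$$\Gamma(y)=\int H_\theta(z+y)\phi(z)\,dz=y-\int_{-\theta}^\theta z\,\phi(z-y)\,dz .$$

The function $\Gamma$ is odd, and its fourth derivative is bounded by an absolute constant. Moreover

$$\Gamma'''(0)=\int_{-\theta}^\theta(3z^2-z^4)\phi(z)\,dz=2\theta^3\phi(\theta)\gtrsim1 .$$

The point $g\eta$ is uniform and independent of $(G,v)$. Hence the expectation in the sum in (17) equals $\tau\int\Phi\;\mathbb E\Gamma(\varepsilon u)\,d\mu$.

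Expand $\Gamma$ at $0$. The even terms vanish by symmetry, and the linear term vanishes because $\mathbb Eu=0$. Lemma 8.2 gives

$$\int\Phi\;\mathbb E\Gamma(\varepsilon u)\,d\mu\ge\frac{\Gamma'''(0)}6\varepsilon^3\int\Phi\,\mathbb Eu^3d\mu-C^d\varepsilon^4\|\Phi\|_1\ge c^d\varepsilon^3\|\Phi\|_1-C^d\varepsilon^4\|\Xi\|_2 ,$$

where we used $\|\Phi\|_1\le\|\Phi\|_2\le\|\Xi\|_2$. Inserting this in (17) proves the proposition. □

## 9 Proof of Proposition 6.3

### 9.1 Choice of the windows

Put $q=2d+2$. We construct smooth $b,\tilde b$, supported in $[1/2,1.9]$ and extended by zero to $\mathbb R$, such that

$$\|b^{(q)}\|_\infty,\ \|\tilde b^{(q)}\|_\infty\le\rho^q,\qquad\rho=CRd\ge20d .\tag{18}$$

Both constructions use convolutions of uniform densities (Hörmander (1983, Theorem 1.3.5)). The derivative of a uniform density on an interval of length $\ell$ has total variation $2/\ell$.

**The window.** We follow Ivanov et al. (2010, Theorem 3.1), stopping at order $q$. Let $L=4\sum_{i\le q}1/i$. Convolve a smooth probability density supported in $[0.5,0.65]$ with the uniform densities on $[0,1/(iL)]$, $1\le i\le q$. Let $\vartheta$ be $\pi/2$ times the resulting distribution function. It rises from $0$ to $\pi/2$ on $[0.5,0.9]$, and

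$$\|\vartheta^{(k)}\|_\infty\le k!\,(2L)^k,\qquad1\le k\le q .$$

The choice $\varphi=\cos^2\vartheta$ gives the window $b(r)=\sin(\vartheta(r)+\vartheta(r/2))$.

Let $P$ be the Taylor polynomial of degree $q$ of $\vartheta(r)+\vartheta(r/2)$ at a point $r_0$. On the circle $|z-r_0|=1/(4L)$, we have $|P(z)-P(r_0)|\le2$, so $|\sin P(z)|\le e^2$. Cauchy's estimate gives

$$|b^{(q)}(r_0)|=|(\sin P)^{(q)}(r_0)|\le e^2q!\,(4L)^q .$$

This is (18) with $R=\log d$.

**The dual pair.** Let $\chi$ be the convolution of a smooth symmetric probability density on $[-0.02,0.02]$ with $q$ uniform densities on $[-0.02/q,\,0.02/q]$. On $[0,\infty)$, put

$$\varphi=\chi*\mathbb 1_{[-0.7,0.7]},\qquad b=\varphi(\cdot/2)-\varphi,\qquad\tilde b=\chi*\mathbb 1_{[0.6,1.6]} .$$

Then $\tilde b=1$ on the support of $b$, so $(b,\tilde b)$ is a dual pair. The derivatives of order $q$ are at most $2(50q)^q$. This is (18) with $R=1$.

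### 9.2 A weighted estimate

Fix $x\in\mathbb S^d$, and put $m=\lfloor N/\rho\rfloor$ and $w(y)=1+m^2(1-x\cdot y)$. Up to absolute constants, $w(y)$ is comparable to $(1+m\operatorname{dist}(x,y))^2$. We claim that, for either sign,

$$\|w^{\pm d}\,(\Psi_j*u)\|_2+\|w^{\pm d}\,(\tilde\Psi_j*u)\|_2\lesssim\|w^{\pm d}u\|_2 .\tag{19}$$

Let $l_0=(d-1)/2$ and $\Lambda=(-\Delta_{\mathbb S^d}+l_0^2)^{1/2}$, which acts on $\mathcal H_l$ as multiplication by $l+l_0$. The operator $\cos(t\Lambda)$ is a contraction of $\mathbb L^2$. By finite propagation speed, it enlarges supports by at most $|t|$.

Cut $u$ along annuli of width $|t|$ centered at $x$. The images of the pieces are supported in annuli of width $3|t|$, which have bounded overlap. On each of these, $w$ varies by a factor at most $C(1+m|t|)^2$. Thus

$$\|w^{\pm d}\cos(t\Lambda)u\|_2\lesssim(1+m|t|)^{2d}\|w^{\pm d}u\|_2 .$$

Let $M(r)=b(|r|-l_0/N)$. By (18), its Fourier transform satisfies $|\hat M(t)|\le3\min\{1,(\rho/|t|)^{2d+2}\}$. Moreover

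$$\Psi_j*u=\frac1{2\pi}\int_{\mathbb R}\hat M(t)\cos(t\Lambda/N)u\,dt .$$

Since $m/N\le1/\rho$ and $\int|\hat M(t)|(1+|t|/\rho)^{2d}dt\lesssim\rho\lesssim1$, the bound for $\Psi_j$ follows. The argument for $\tilde\Psi_j$ is the same, and (19) is proved.

### 9.3 End of the proof

Let $S=\sum_\eta\lambda_\eta e_\eta\tilde\Psi_j(\eta\,\cdot)$. For $v\in\mathbb L^2$, exactness of the cubature gives

$$|(S,v)|\le\Big(\sum_\eta\lambda_\eta Q(\eta)^2\Big)^{1/2}\|\tilde\Psi_j*v\|_2\le\|Q\|_2\|v\|_2 .$$

Hence $\|S\|_2\le\|u\|_\infty$.

To bound $S(x)$, we replace $1/w$ by a polynomial. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put

$$F(y)=\frac{\mathsf T_m(1+m^{-2})-\mathsf T_m(x\cdot y)}{w(y)}\in\mathscr P_m .$$

Since $2\le\mathsf T_m(1+m^{-2})\le\cosh\sqrt2<3$, we have $1\le wF\le4$ on the sphere.

The polynomials $w^{2d}\tilde\Psi_j(x\,\cdot)^2$ and $F^{2d}Q^2$ have degree at most $3.8N+2dm\le4N$. The Cauchy–Schwarz inequality and exactness of the cubature therefore give

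$$|S(x)|\le\|w^d\,\tilde\Psi_j(x\,\cdot)\|_2\;\|F^dQ\|_2 .$$

For the first factor, put $u_0(y)=K_{3N}(x\cdot y)\,(F(y)/F(x))^d$. The reproducing property of $K_{3N}$ shows that $\tilde\Psi_j*u_0=\tilde\Psi_j(x\,\cdot)$. Since $F(x)\ge1$, eq. (19) gives

$$\|w^d\,\tilde\Psi_j(x\,\cdot)\|_2\lesssim\|w^du_0\|_2\le4^dD_{3N}^{1/2}.$$

For the second factor, eq. (19) gives, for both choices of $Q$,

$$\|F^dQ\|_2\lesssim\|w^{-d}\|_2\|u\|_\infty\lesssim\Big(\int_0^\infty\frac{\theta^{d-1}d\theta}{(1+m\theta)^{4d}}\Big)^{1/2}\|u\|_\infty\lesssim m^{-d/2}\|u\|_\infty .$$

For large $j$, we have $D_{3N}m^{-d}\lesssim(\rho/d)^d\lesssim R^d$. Hence $\|S\|_\infty\lesssim R^{d/2}\|u\|_\infty$. Finally,

$$\|S\|_p\le\|S\|_2^{2/p}\|S\|_\infty^{1-2/p}\lesssim R^{\gamma d}\|u\|_\infty .\qquad\square$$
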